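# Sampled Checkpoint Labels Suffice to Learn Well-Conditioned ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Students distilled from a teacher's checkpoints often outperform students distilled from a single teacher. We show that checkpoints can remove the computational barrier to learning a deep teacher, even when they only supply sampled labels. Consider a fully connected ReLU network that is *well conditioned*: on all but a small inverse-polynomial fraction of inputs, its signals do not explode, its gradient does not vanish, and its preactivations avoid zero, each up to polynomial factors. Let it take polynomially many single-example SGD steps of small inverse-polynomial size. We give a polynomial-time student that learns the network from class labels sampled repeatedly from these checkpoints, at a suitable temperature, on random inputs. The weights and the input distribution are otherwise arbitrary, and no exponent depends on the depth. The student is a chain of convex programs, and is larger than the teacher. Assuming one-way functions, we also show that the teacher's own outputs do not suffice, that the gradient condition cannot be dropped, and that a wider teacher computing the same function can require proportionally more checkpoints.

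## 1 Introduction

In knowledge distillation (KD), a student model is trained on the predictions of a teacher (Hinton et al., 2015). In *online distillation*, those predictions come from a sequence of the teacher's training checkpoints (Jin et al., 2019). Harutyunyan et al. (2023) found that this can greatly improve the student. They also observed that it transfers the teacher's *neural tangent kernel* (NTK; Jacot et al., 2018), although no term in the loss asks for it. Panigrahi et al. (2025) later proved that an intermediate checkpoint helps a two-layer student learn sparse parities.

Three basic questions remain for deep teachers.

- *How much can checkpoints help?* Learning a deep network from its outputs is cryptographically hard. It is unclear whether checkpoints change this for general networks.
- *Which teachers can be learned?* Accuracy is a poor guide to the quality of a teacher, and one would like a property of the network that guarantees success.
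- *Why can a larger teacher be worse?* The student may lack capacity, or the larger teacher may reveal less.

This paper approaches these questions through the *conditioning* of the teacher's forward and backward passes. Differences between consecutive checkpoints expose the teacher's parameter gradient in an unknown linear basis. We prove that this information suffices to learn a well-conditioned, fully connected ReLU network in polynomial time (§2, Theorem 3). We then show that small SGD steps supply it (§3, Theorem 4).

The main difficulty is precision. A learner that estimates each layer from its estimate of the previous one can lose a polynomial factor per layer. It would then need exponentially small steps and exponentially many sampled labels. Our student corrects its errors at every layer, so inverse-polynomial precision suffices at any depth (Corollary 5).

The analysis has the following consequences.

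- *Online versus offline distillation.* If one-way functions exist, some teachers can be learned from sampled checkpoint labels but not from exact queries to the teacher itself (Theorem 6a).
- *The capacity gap.* Under the same assumption, a fixed number of checkpoints can suffice for one teacher and be almost useless for a wider teacher with identical predictions (Theorem 6b).
- *NTK transfer.* The student can also learn a column of the teacher's NTK, up to scale, as a function of a new input (Theorem 4).

These results concern what an efficient student can extract from checkpoints. They give no compression guarantee, and they do not analyze a student trained by SGD.

**Problem setting.** For $x\in\mathbb R^d$, the teacher computes
$$h_0=(1,x),\qquad z_l=W_lh_{l-1},\qquad h_l=(1,\mathrm{ReLU}(z_l)),\qquad g(x)=z_L\in\mathbb R .$$
It has $p$ weights $\theta=(W_1,\dots,W_L)$, including biases. Let $b_l=\partial g/\partial z_l$ be the backpropagated signal. The parameter gradient $\nabla g(x)$ consists of the blocks
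$$G_l=b_lh_{l-1}^\top , \tag{1}$$
and the NTK is $K(x,x')=\langle\nabla g(x),\nabla g(x')\rangle$. The *gate* $s_v(x)\in\{0,1\}$ of a hidden unit $v$ indicates whether its preactivation is positive.

Starting from $\theta_0=\theta$, the teacher continues training:
$$\theta_t=\theta_{t-1}-\eta\,r_t\,\nabla g_{\theta_{t-1}}(\bar x_t),\qquad t=1,\dots,T. \tag{2}$$
The inputs $\bar x_t$ are i.i.d. from a distribution $\mathcal D$, and $r_t$ is the derivative of the training loss. We write $g_t=g_{\theta_t}$. The student knows $d,L,p,\eta$ and draws its own inputs from $\mathcal D$. It sees no weights, activations, gradients or training examples of the teacher.

## 2 Tangent features and learnability

We first study a learner that sees the gradient through an unknown linear map. Checkpoints enter in §3.

### 2.1 Conditioning controls the required precision

**Definition 1 (Regular input).** Let $\kappa\ge4$. An input $x$ is *$\kappa$-regular* if the following hold at $x$.

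1. *No explosion.* The norms $\|W_l\|$, $\|h_l\|$ and $\|\partial h_l/\partial h_k\|$, for $k<l$, are all at most $\kappa$.
2. *No vanishing.* $\|b_1\|\ge1/\kappa$.
3. *Margin.* Every hidden preactivation has absolute value at least $1/\kappa$.

Matrix norms are operator norms. The first condition bounds the actual Jacobians at $x$, so the product of the layer norms may be exponentially large. The second asks only that some first-layer unit affect the output. Nothing is assumed about rank or identifiability: units may be duplicated, linearly dependent or dead.

Fix a target $y(x)=\langle w,\nabla g(x)\rangle$ and put $\Phi(x)=(1,y(x),\nabla g(x))\in\mathbb R^{p+2}$. The logit $g=\langle W_L,G_L\rangle$ is such a target, as is every column of the NTK.

**Definition 2 (View).** Let $R$ be a square matrix with $\|R\|\le\rho^{-6}$ whose first two rows are those of the identity. A vector $\phi\in\mathbb R^{p+2}$ is an *$(R,\rho)$-view* of $x$ if
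$$\|\phi\|\le1/\rho\qquad\text{and}\qquad\|R\phi-\Phi(x)\|\le\rho^4 .$$

**Theorem 3.** *Let $C$ be a sufficiently large absolute constant, $Z\ge\max\{p\kappa,C\}$ and $\rho=Z^{-C}$. Fix an unknown teacher, an unknown $w$ with $\|w\|\le Z^4$, and an unknown $R$. In each round, the learner receives an arbitrary $\kappa$-regular input $x$, predicts $y(x)$, and then receives an arbitrary $(R,\rho)$-view of $x$.*

*Algorithm 1 changes its state in at most $(p\log Z)^{O(1)}$ rounds. In every other round, its error is at most $1/Z$. Each round takes time $(p\log Z)^{O(1)}$.*

The algorithm is in Appendix A and the proof is in Appendix B.2. The constant $C$ does not depend on $L$.

### 2.2 Why errors do not grow with depth

The student has one stage per layer. Each stage outputs a positive semidefinite matrix that stands in for the moments of $\phi$. The matrix must obey the low-degree relations that held on earlier examples.

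**Selecting the right root.** A ReLU satisfies $h(h-z)=0$, and $h$ is the larger root. By (1), the gradient contains $h$ only multiplied by an unknown backpropagated signal. Selecting the root therefore means maximizing a ratio of two unknown linear functions of the moments. Cross-multiplying two such ratios gives a skew-symmetric bilinear form. The student learns this form by cutting planes and plays an equilibrium of the resulting game.

**Correcting the gates.** Stage $l$ yields two indicators for each unit in the first $l$ layers, one for each value of its gate. The wrong indicator is small, and its fourth power is much smaller. The next stage uses these powers, which more than repays its own polynomial loss.

**Recomputing the activations.** Real activations cannot be corrected in this way. Instead, each stage derives them afresh from the input and the gates. The obstacle is that every layer in (1) has a different unknown multiplier, and cancelling these one at a time would again cost a factor per layer. Lemma 8 uses backpropagation to replace them by a common multiplier. The resulting identity has degree three at any depth, and its coefficients are controlled by the teacher's Jacobians.

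## 3 Knowledge distillation: a conditioning lens

### 3.1 From checkpoints to tangent features

One step of (2) changes the prediction at $x$ by about $-\eta r_tK(\bar x_t,x)$. The gradients at sufficiently many random inputs span the gradient at most new inputs. Checkpoint differences therefore provide views, with no assumption on the spectrum of the NTK.

**Theorem 4.** *There are an absolute constant $c$ and a randomized student with the following property. Given $\kappa\ge4$ and $\varepsilon,\delta\in(0,1)$, put $Z=p\kappa/(\varepsilon\delta)$. The student chooses*
$$n,T\le\big(p\log Z/(\varepsilon\delta)\big)^c .$$
*Suppose the teacher follows (2) with $0<\eta\le Z^{-c}$ and $1/\kappa\le|r_t|\le\kappa$. Let $\xi$ be the probability that $x\sim\mathcal D$ is not $\kappa$-regular for $\theta_0$.*

*The student receives $n$ i.i.d. inputs $x_i$ and the values $g_t(x_i)$ for $0\le t\le T$, each with arbitrary error at most $\eta^2$. With probability at least $1-\delta-(n+T)\xi$, it returns a predictor $f$ such that*
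$$\mathbb P_{x\sim\mathcal D}\big(|f(x)-g(x)|>1/Z\big)\le\varepsilon+\xi .$$
*Training and evaluating $f$ take time polynomial in $p$, $1/\varepsilon$, $1/\delta$ and $\log(1/\eta)$. For any prescribed $t\in\{1,\dots,T\}$, the same holds with the target $g$ replaced by $r_tK(\bar x_t,\cdot)$.*

The proof is in Appendix B.3. The predictor does not consult the teacher at test time.

The bound needs $\xi$ to be small compared with $1/(n+T)$. This is compatible with continuous distributions, because $n$ and $T$ depend on $\kappa$ only through its logarithm. For example, if all preactivations have density at most $D$, the margin condition fails with probability at most $2pD/\kappa$. A polynomial $\kappa$ then suffices for that condition.

A *sampled label* of $g_t$ at temperature $\tau$ equals $+1$ with probability $(1+e^{-g_t(x)/\tau})^{-1}$, and $-1$ otherwise.

**Corollary 5.** *In the setting of Theorem 4, let $\tau\in[1,\kappa^2]$ be known. Suppose both class probabilities of $g$ at temperature $\tau$ are at least $1/\kappa$ on regular inputs. Then each value $g_t(x_i)$ can be replaced by $O(\kappa^6\eta^{-4}\log(nT/\delta))$ independent sampled labels, at an additional failure probability of $\delta$. For $\eta=Z^{-c}$, the total number of labels and the running time are polynomial in $p,\kappa,1/\varepsilon,1/\delta$.*

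**The effect of temperature.** Since $|g|\le\kappa^2$ on regular inputs, $\tau=\kappa^2$ always qualifies. Temperature keeps small changes of the logit visible in the labels. This role requires no similarity structure among classes.

### 3.2 Offline distillation and the capacity gap

We next show that checkpoints are needed, that their number must grow with the teacher's width, and that a condition on the gradient is needed. A student has *advantage* $\alpha$ if its predictor agrees with a Boolean target on a fresh input with probability $1/2+\alpha$.

**Theorem 6.** *Assume one-way functions exist. There is a polynomial $P$ with the following property. Let $m(d),T(d)\ge1$ be polynomially bounded and efficiently computable, with $m$ a power of two. Let $\mathcal D$ be uniform on $\{0,1\}^d$. There are a random function $F:\{0,1\}^d\to\{0,1\}$ and three teachers, each computing $g=2F-1$, for which the statements below hold. Their checkpoints follow (2) with the logistic loss, labels $2F-1$ and $\eta\le1/P(dmT)$, in fixed-point arithmetic with sufficiently many, but polynomially many, bits.*

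*(a) The first teacher has at most $P(d)$ weights, and every input is $P(d)$-regular. Every polynomial-time student with query access to $g$ alone has negligible advantage.*

*(b) The second has width at most $mP(d)$, and every input is $mP(d)$-regular. Every polynomial-time student with query access to $g_0,\dots,g_T$ has advantage at most $T/(2m)$ plus a negligible term.*

*(c) The third has at most $P(d)$ weights and satisfies conditions 1 and 3 of Definition 1 on every input, with $\kappa=P(d)$. Every polynomial-time student with access to sampled labels of $g_0,\dots,g_T$, at temperatures $\tau\ge1$, has negligible advantage.*

The proof is in Appendix B.4. By Corollary 5, the first teacher can be learned to any constant accuracy from $T_0(d)$ checkpoints, where the polynomial $T_0$ does not depend on $m$. Taking $m\ge dT_0$, the same number of checkpoints of the second teacher gives vanishing advantage. The two teachers compute the same function, so this gap is not caused by a lack of student capacity.

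## 4 Related work

**Non-static teachers.** Harutyunyan et al. (2023) bound the risk of kernel students by supervision complexity and report NTK transfer empirically. That observation motivates our use of tangent features. Panigrahi et al. (2025) prove a benefit of checkpoints for sparse parity with two-layer networks. Gupta and Karmalkar (2025) obtain a similar benefit from random projections of the teacher's hidden layer. Both analyze gradient-trained students. Our student is less conventional, but our teachers have arbitrary depth and are not tied to one task.

**Learning with internal information.** The closest result for unbounded depth is due to Daniely (2026). He shows that layerwise training learns hierarchies of labels, each a low-degree polynomial threshold of earlier ones. This covers Boolean circuits when random majorities of the wires in every layer are supplied. We treat real-valued units of arbitrary fan-in, and use only the single output of the checkpoints. Boix-Adserà (2024) studies efficient distillation with access to the teacher's representation.

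**Learning and extracting ReLU networks.** Bakshi et al. (2019) learn two-layer networks with vector outputs under rank and distributional assumptions. Chen et al. (2020) learn deep networks under Gaussian inputs, in time exponential in parameters of the network. Extraction attacks use chosen queries and precise outputs (Carlini et al., 2020; Canales-Martínez et al., 2023). We know of no published polynomial-time guarantee for learning ReLU networks of unbounded depth from sampled checkpoint labels.

**Techniques.** Semidefinite relaxations of the ReLU identity appear in verification, where the weights are known (Raghunathan et al., 2018). Livni et al. (2013) learn vanishing polynomials from data. Our cutting-plane update follows ideas from online inverse optimization (Gollapudi et al., 2021; Sakaue et al., 2025). Equilibria of skew-symmetric comparisons are used by Dudík et al. (2015), and the inverse-matrix term in (3) comes from optimal design (Kiefer and Wolfowitz, 1960). We also use barycentric spanners (Awerbuch and Kleinberg, 2004) and the standard conversion from mistake bounds to PAC learning (Angluin, 1988).

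## 5 Conclusion and future work

For well-conditioned, fully connected ReLU teachers, sampled labels from small SGD steps allow polynomial-time learning at any depth. Under one-way functions, this fails without checkpoints, with too few checkpoints for the teacher's width, or with vanishing gradients.

Our exponents are large, and the algorithm is not intended for practice. We do not know whether the margin and non-explosion conditions are necessary. The proof does not cover skip connections, shared weights or smooth activations. The main open question is whether a standard student trained by gradient descent can exploit the same information.

## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- A. Bakshi, R. Jayaram and D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
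- E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.
- I. Canales-Martínez et al. Polynomial time cryptanalytic extraction of neural network models. arXiv:2310.08708, 2023.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512, 2020.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. COLT, 2015.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *JACM*, 1986.
- S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
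- S. Gupta and S. Karmalkar. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.
- H. Harutyunyan, A. S. Rawat, A. K. Menon, S. Kim and S. Kumar. Supervision complexity and its role in knowledge distillation. arXiv:2301.12245, 2023.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- X. Jin et al. Knowledge distillation via route constrained optimization. ICCV, 2019.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- R. Livni et al. Vanishing component analysis. ICML, 2013.
- A. Panigrahi, B. Liu, S. Malladi, A. Risteski and S. Goel. Progressive distillation induces an implicit curriculum. ICLR, 2025.
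- A. Raghunathan, J. Steinhardt and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.
- S. Sakaue, T. Tsuchiya, H. Bao and T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349, 2025.

## A The student and implementation details

**Notation.** We write $a\lesssim b$ if $a\le Z^{c_0}b$ for an absolute constant $c_0$ that depends on neither $C$ nor the layer. Thus $a\lesssim\rho^{k+1}$ implies $a\le\rho^k$ once $C$ is large. Tensors are flattened when needed. Put $\|v\|_S^2=v^\top Sv$ and $M\wedge M'=M\otimes M'-M'\otimes M$.

The parameters are
$$q=(p+2)^4,\qquad\gamma=\rho^3,\qquad\lambda=\rho^{500},\qquad N=\lceil Cp\log Z\rceil^{c_1},\qquad\beta=\frac1{2\sqrt N},$$
where $c_1$ is a large even absolute constant. Since $Z\ge\max\{p,C\}$, we have $q,N\lesssim1$.

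**Algorithm 1.** For $l=1,\dots,L$, initialize $\Sigma_l=\lambda I$, $\Omega_l=\lambda I$ and $B_l=0$.

*Prediction at $x$.* Put $M_0=0$. For $l=1,\dots,L$, define
$$u_l=(1,x,M_{l-1}),\qquad\Psi_l(M)=M\otimes u_l^{\otimes4},\qquad \mathcal F_l=\{M\in\mathbb R^{q\times q}:M\succeq0,\ \|\Psi_l(M)\|_{\Sigma_l^{-1}}\le1\}.$$
Find $M_l\in\mathcal F_l$ such that
$$\langle B_l,M\wedge M_l\rangle+\gamma\,\langle M,(M_l+\lambda I)^{-1}\rangle\le2q\gamma\qquad\text{for all }M\in\mathcal F_l. \tag{3}$$
Let $\mathbf e_0,\mathbf e_1$ be the first two coordinate vectors of $\mathbb R^{p+2}$. Let $E_0=\mathbf e_0^{\otimes4}$, and let $E_1$ be the symmetrization of $\mathbf e_1\otimes\mathbf e_0^{\otimes3}$. Predict $E_0^\top M_LE_1/E_0^\top M_LE_0$, or zero if the denominator vanishes.

*Update with $\phi$.* Put $\psi=\phi^{\otimes4}$ and $Y=\psi\psi^\top$. For $l=1,\dots,L$, run the following tests in order. Stop after the first update.

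1. If $Y\notin\mathcal F_l$, add $\Psi_l(Y)\Psi_l(Y)^\top$ to $\Sigma_l$. We say that $\Psi_l(Y)$ is *stored*.
2. Put $X=Y\wedge M_l$. If $\|X\|_{\Omega_l^{-1}}>3q\gamma/\beta$, put $\bar X=X/\|X\|_{\Omega_l^{-1}}$. Add $\beta\Omega_l^{-1}\bar X$ to $B_l$, and then add $\beta\bar X\bar X^\top$ to $\Omega_l$.

A stage *passes* if it is reached and neither test causes an update.

**Lemma 7.** *Condition (3) can always be met. Each stage makes fewer than $N$ updates of each kind, and each round takes time $(p\log Z)^{O(1)}$.*

*Proof.* The set $\mathcal F_l$ is compact and convex. The left side of (3) is linear in $M$ and convex in $M_l$. When $M_l=M$, it is at most $q\gamma$. By the minimax theorem, some $M_l$ makes it at most $q\gamma$ for all $M$.

For every tensor $\Theta$ and every $M\in\mathcal F_l$, Cauchy–Schwarz gives
$$\langle\Theta,\Psi_l(M)\rangle^2\le\lambda\|\Theta\|^2+\sum_{\Psi\text{ stored at stage }l}\langle\Theta,\Psi\rangle^2 . \tag{4}$$
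Suppose no update count has exceeded $N$. Since $u_l$ has a constant coordinate, (4) gives $\|M\|_F^2\le\lambda+N\rho^{-16}$. Hence all eigenvalues of $\Sigma_l$ and $\Omega_l$ lie in $[\lambda,\rho^{-O(1)}]$. Their dimensions are $p^{O(1)}$, so each log-determinant has increased by at most $p^{O(1)}C\log Z$.

An update of the first kind adds at least $\log2$ to $\log\det\Sigma_l$. One of the second kind adds $\log(1+\beta)\ge1/(4\sqrt N)$ to $\log\det\Omega_l$. For large $c_1$, neither count can reach $N$.

Within the symmetric matrices, $\mathcal F_l$ contains a ball of radius $\rho^{O(1)}$ around a small multiple of $I$. Its diameter and the Lipschitz constants in (3) are $\rho^{-O(1)}$. On such a body, the ellipsoid method minimizes a convex function, given approximate evaluations, in time polynomial in the dimension and the number of accuracy bits (Grötschel et al., 1988, Chapter 4). We apply it to the inner linear maximization and to the outer convex minimization. The slack $q\gamma$ absorbs the error. ∎

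**Rounding.** We keep $M_l$, $B_l$ and the normalizing factor of $\bar X$ to $O(\log(1/\rho))$ bits, so bit lengths stay polynomial. With a large enough constant, this preserves (3) and the update counts. It changes the potential in Step 3 below by at most $1/N$ per update. Rounding $x$ and $\phi$ similarly adds errors $\lesssim\rho^4$, which the estimates absorb.

## B Proofs

Fix a regular input $x$. Let $A_l$ be the matrix of layer $l$ with its gates frozen. Its first row is $(1,0,\dots,0)$, and its other rows are those of $W_l$ multiplied by the gates $s_v(x)$. Thus $h_l=A_lh_{l-1}$.

Every product of consecutive $A_l$ has norm $\lesssim1$. Indeed, its linear part is a Jacobian from Definition 1, and its bias column is determined by that Jacobian and two activation vectors. Also $\|\partial z_l/\partial z_k\|\le\kappa^2$. Since $b_1=(\partial z_l/\partial z_1)^\top b_l$, we have
$$\kappa^{-3}\le\|b_l\|\le\kappa^2. \tag{5}$$

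### B.1 A bounded-degree identity at every depth

A *polynomial* means a polynomial of degree at most four in the coordinates of $\Phi$. We identify it with the symmetric tensor $f$ whose value is $\langle f,\Phi^{\otimes4}\rangle$, and use the Euclidean norm of that tensor. Write $f[x']$ for its value at $\Phi(x')$.

Primes denote quantities at a variable input $x'$, while unprimed quantities at $x$ are constants. By (1), the entries of $b_l'$ and $b_l'h_{l-1}'^\top$ are coordinates of $\Phi(x')$. The entries of $h'_{l-1}$ alone need not be.

A *defect of $x$ below layer $l$* is a polynomial of one of three kinds.

- **(D0)** It vanishes at every regular $x'$.
- **(D1)** It is a monomial times an entry of $G_1'-b_1'h_0^\top$.
- **(D2)** For some unit $v$ in a layer below $l$, it vanishes at every regular $x'$ with $s_v(x')=s_v(x)$.

Write $f\equiv_l0$ if $f$ is a linear combination of such defects, where each defect has norm $\lesssim1$ and the absolute values of the coefficients sum to $\lesssim1$. For vectors, this is meant coordinatewise. Multiplying by a polynomial of norm $\lesssim1$ preserves the relation, provided all degrees stay at most four.

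**Lemma 8.** *For every $1\le l\le L$ and all indices $a,i$,*
$$(b'_{1,a})^2\,b'_{l,i}\,(h'_{l-1}-h_{l-1})\equiv_l0, \tag{6}$$
*using defects of degree at most three. Moreover, $y'-y(x)\equiv_L0$.*

*Proof.* For $k\le l$, define
$$c_k=\sum_j\frac{\partial z_{k,j}}{\partial z_{1,a}}(x)\,b'_{k,j},\qquad e_k=h'_{k-1}-h_{k-1},\qquad F_k=c_ke_k .$$
Both $c_k$ and the coordinates of $F_k$ are linear polynomials of norm $\lesssim1$. Also $c_1=b'_{1,a}$. For $k<l$, the chain rule gives
$$c_k-c_{k+1}=\sum_v\frac{\partial z_{k,v}}{\partial z_{1,a}}(x)\Big[b'_{k,v}-s_v(x)\sum_j(W_{k+1})_{jv}\,b'_{k+1,j}\Big], \tag{7}$$
where $v$ ranges over layer $k$. By backpropagation, each bracket vanishes when $s_v(x')=s_v(x)$. Summing over layers shows $c_1-c_k\equiv_l0$ for all $k\le l$, using linear defects.

For $k<l$, consider the polynomial identity
$$c_1F_{k+1}-A_k\,c_1F_k=\big(c_kF_{k+1}-c_{k+1}A_kF_k\big)+(c_1-c_k)F_{k+1}-(c_1-c_{k+1})A_kF_k . \tag{8}$$
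The first term on the right evaluates to $c_kc_{k+1}(h'_k-A_kh'_{k-1})$. Its constant coordinate always vanishes. Its coordinate $v$ vanishes when $s_v(x')=s_v(x)$. The other two terms are combinations of defects by (7).

Let $U_k$ denote the right side of (8). Unrolling gives
$$c_1F_l=A_{l-1}\cdots A_1\,c_1F_1+\sum_{k<l}A_{l-1}\cdots A_{k+1}\,U_k .$$
The coordinates of $c_1F_1$ are defects of kind (D1), and each matrix product has norm $\lesssim1$. Hence $c_1F_l\equiv_l0$ in degree two. Up to a defect of kind (D0),
$$c_1^2\,(b'_{l,i}e_l)=c_1(c_1-c_l)\,(b'_{l,i}e_l)+b'_{l,i}\,(c_1F_l).$$
This proves (6).

For the last claim, $b'_L-1$ is of kind (D0). Unrolling the brackets in (7) backward from layer $L$ gives $b'_k-b_k\equiv_L0$ for every $k$, in degree one. We may therefore replace $(b'_{1,a})^2$ in (6) by the constant $b_{1,a}^2$. Summing over $a$ and dividing by $\|b_1\|^2\ge\kappa^{-2}$ gives $b_l'e_l^\top\equiv_L0$. Consequently,
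$$G'_l-G_l=b'_le_l^\top+(b'_l-b_l)h_{l-1}^\top\equiv_L0 .$$
Finally, $y'-\langle w,\nabla g(x')\rangle$ is of kind (D0). ∎

### B.2 Proof of Theorem 3

Lemma 7 bounds the updates and the running time. It remains to prove accuracy when every stage passes.

For $M\succeq0$, define the semi-inner product
$$\langle f,f'\rangle_M=f^\top R^{\otimes4}M(R^{\otimes4})^\top f',$$
and write $|f|_M$ for its seminorm. Suppose $\|f\|,\|f'\|\lesssim1$. As a function of $M$, this expression is linear with norm $\lesssim\rho^{-48}$. If $Y$ comes from a view of $x$, then
$$\langle f,f'\rangle_Y=(f[x]+\epsilon)(f'[x]+\epsilon'),\qquad|\epsilon|,|\epsilon'|\lesssim\rho^4. \tag{9}$$
For any $\Theta$ with $\|\Theta\|\lesssim\rho^{-240}$, inequality (4) gives
$$|\langle\Theta,\Psi_l(M)\rangle|\lesssim\rho^{10}+\max_{\Psi\text{ stored}}|\langle\Theta,\Psi\rangle|\qquad(M\in\mathcal F_l). \tag{10}$$
Every tensor used below has at most five semi-inner products as factors, and so meets this norm bound. In particular, (9) and (10) imply $|f|_M\lesssim1$ on every $\mathcal F_l$.

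For a hidden unit $v$ in layer $l$, let $\omega$ range over the monomials $(b'_{1,a})^2b'_{l,i}b'_{l+1,j}$. The expressions $\omega z'_v$ and $\omega h'_v$ are degree-four polynomials, through $G'_l$ and $G'_{l+1}$ respectively. By (5), $\sum_\omega\omega[x]^2\gtrsim1$. Define the indicators
$$I_{v,1}(M)=\sum_\omega|\omega h'_v|_M^2,\qquad I_{v,0}(M)=\sum_\omega|\omega h'_v-\omega z'_v|_M^2 .$$

We prove the following by induction on $l<L$, simultaneously for all rounds.

**Claim.** *If stages $1,\dots,l$ pass on input $x$, then every unit $v$ in the first $l$ layers satisfies*
$$I_{v,s_v(x)}(M_l)\gtrsim1,\qquad I_{v,1-s_v(x)}(M_l)\le\rho^2 .$$

The claim is empty for $l=0$. Assume it for $l-1$, where $l\le L$. Stage $l$ is updated only when all earlier stages pass, so the hypothesis applies to every round in which it is updated. Fix a round in which the earlier stages pass.

**Step 1: defects are small on $\mathcal F_l$.** We show that
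$$f\equiv_l0\quad\Longrightarrow\quad|f|_M\lesssim\rho^4\quad\text{for all }M\in\mathcal F_l. \tag{11}$$
By the triangle inequality, it suffices to treat one defect of norm $\lesssim1$.

For (D0), apply (10) to $|f|_M^2$. Its stored values are $\lesssim\rho^8$ by (9).

For (D1), regard the coefficients of $f$ as affine functions of the round's input. Then $|f|_M^2$ is quadratic in that input, and hence linear in $\Psi_l(M)$. Its stored values are again $\lesssim\rho^8$.

For (D2), fix $f$, its unit $v$, and $s=s_v(x)$. Apply (10) to
$$|f|_M^2\;I_{v,s}(M_{l-1})^4,$$
which is linear in $\Psi_l(M)$. Consider a stored round with input $x'$. If $s_v(x')=s$, the first factor is $\lesssim\rho^8$ and the second is $\lesssim1$. Otherwise, the first is $\lesssim1$ and the second is at most $\rho^8$, by the hypothesis. So the product is $\lesssim\rho^8$ throughout $\mathcal F_l$. In the current round, the second factor is $\gtrsim1$. This proves (11).

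**Step 2: feasible points cannot overshoot.** Let $l<L$, and let $v$ be a unit in layer $l$, with $z=z_v(x)$ and $h=h_v(x)$. Lemma 8, multiplied by $b'_{l+1,j}$, gives $\omega z'_v-z\omega\equiv_l0$. Hence
$$|\omega z'_v-z\omega|_M\lesssim\rho^4\qquad(M\in\mathcal F_l). \tag{12}$$
Since $h'_v(h'_v-z'_v)=0$ at every input, (9) and (10) give $|\langle\omega h'_v,\omega h'_v-\omega z'_v\rangle_M|\lesssim\rho^4$. Combining this with (12),
$$Q_v(M):=\sum_\omega\langle\omega h'_v,\omega h'_v-z\omega\rangle_M\qquad\text{satisfies}\qquad|Q_v(M)|\lesssim\rho^4 .$$

Define
$$\mu_0(M)=\sum_\omega|\omega|_M^2,\qquad\mu_v(M)=\sum_\omega\langle\omega,\omega h'_v\rangle_M,\qquad\Delta_v(M)=h\,\mu_0(M)-\mu_v(M).$$
Using $h(h-z)=0$ and $2h-z=|z|$, expansion gives
$$\sum_\omega|\omega h'_v-h\omega|_M^2=Q_v(M)+|z|\,\Delta_v(M). \tag{13}$$
The left side is nonnegative and $|z|\ge1/\kappa$. Therefore $-\Delta_v(M)\lesssim\rho^4$ on $\mathcal F_l$.

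**Step 3: the game selects the right root.** For $l<L$, let $B^*=\sum_v\mu_v\otimes\mu_0$, summed over layer $l$. For $l=L$, let $B^*=0$. This tensor is the same in every round. For $l<L$ and $X=Y\wedge M_l$, equation (9) gives
$$\Big|\langle B^*,X\rangle-\sum_\omega\omega[x]^2\sum_v\Delta_v(M_l)\Big|\lesssim\rho^4. \tag{14}$$
By Step 2, $\langle B^*,X\rangle\ge-\gamma$. This is also true for $l=L$.

Suppose the first test passes, so $Y\in\mathcal F_l$. Put $S=\psi^\top(M_l+\lambda I)^{-1}\psi$. Substituting $M=Y$ in (3) gives
$$\langle B^*-B_l,X\rangle\ \ge\ \langle B^*,X\rangle+\gamma S-2q\gamma\ \ge\ -3q\gamma. \tag{15}$$

We show that the potential $V=\|B^*-B_l\|_{\Omega_l}^2$ never exceeds $4$. Initially $V=\lambda\|B^*\|^2\le1$. At an update of the second kind, put $\sigma=\langle B^*-B_l,\bar X\rangle$. Inequality (15) and the test threshold give $\sigma\ge-\beta$. If $V\le4$, Cauchy–Schwarz gives $\sigma\le2$. The new potential is
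$$V-2\beta\sigma+\beta^2+\beta(\sigma-\beta)^2 .$$
This is convex in $\sigma$. Checking the endpoints $-\beta$ and $2$ bounds it by $V+7\beta^2$. There are fewer than $N$ such updates, so $V\le1+7/4+1<4$, including rounding.

If the second test also passes, then $\langle B^*-B_l,X\rangle\le6q\gamma/\beta$. By (15) and $\langle B^*,X\rangle\ge-\gamma$,
$$S\le3q+6q/\beta\lesssim1,\qquad\langle B^*,X\rangle\lesssim\rho^3. \tag{16}$$
The first bound implies $Y\preceq S(M_l+\lambda I)$. The term involving $\lambda$ is negligible, so by (9),
$$\|f\|\lesssim1\ \text{ and }\ |f[x]|\gtrsim1\quad\Longrightarrow\quad|f|_{M_l}\gtrsim1. \tag{17}$$

**Step 4: closing the induction.** Let $l<L$ and suppose stage $l$ passes. For any unit $v$ in the first $l$ layers, the polynomials in $I_{v,s_v(x)}$ have values $\omega[x]\,|z_v(x)|$ at $x$. The margin condition and (17) give $I_{v,s_v(x)}(M_l)\gtrsim1$.

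If $v$ is below layer $l$, the polynomials in $I_{v,1-s_v(x)}$ are defects of kind (D2). By (11), that indicator is $\lesssim\rho^8$.

Now let $v$ be in layer $l$. By (14) and (16), the sum of the $\Delta_v(M_l)$ is at most $Z^{O(1)}\rho^3$. Each term is bounded below by Step 2, so $|\Delta_v(M_l)|\lesssim\rho^3$. Equation (13) gives
$$\sum_\omega|\omega h'_v-h\omega|_{M_l}^2\lesssim\rho^3 .$$
If $z<0$, the left side is exactly $I_{v,1}(M_l)$. If $z>0$, then $h=z$, and (12) gives $I_{v,0}(M_l)\lesssim\rho^3$. In both cases the wrong indicator is at most $\rho^2$.

The exponents do not grow along the induction. The upper bound in the claim is the fixed number $\rho^2$, and the lower bound comes from the explicit bound on $S$ in (16). This proves the claim.

**Step 5: the prediction.** Suppose all stages pass. Lemma 8 and (11) give $|y'-y(x)|_{M_L}\lesssim\rho^4$, while (17) gives $|1|_{M_L}\gtrsim1$. The first two rows of $R$ are those of the identity, so the algorithm predicts $\langle1,y'\rangle_{M_L}/|1|_{M_L}^2$. By Cauchy–Schwarz, its error is $\lesssim\rho^4$, and hence at most $1/Z$. ∎

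### B.3 Proofs of Theorem 4 and Corollary 5

**Lemma 9.** *Suppose $x$ satisfies conditions 1 and 3 of Definition 1. Within distance $(p\kappa)^{-c_2}$ of $\theta$, for an absolute constant $c_2$, the gates at $x$ are unchanged. On this ball, the activations, the Jacobians between layers and $\nabla g(x)$ are bounded by $(p\kappa)^{O(1)}$, and are Lipschitz in the weights with such a constant.*

*Proof.* Freeze the gates, and let $J=(p\kappa)^{O(1)}$ bound all products of consecutive layer matrices. Perturb each matrix by at most $s$, and expand a product according to which factors are perturbed. If $LsJ\le1$, the product changes by at most
$$J\big((1+sJ)^L-1\big)\le2LsJ^2 .$$
For small $s$, every preactivation changes by less than $1/(2\kappa)$. The frozen gates are then the true gates. All the listed quantities are polynomials of bounded degree in these products and $h_0$. The same argument at each point of the ball, with $2J$ in place of $J$, gives the Lipschitz bounds. ∎

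**Proof of Theorem 4.** We may replace $Z$ by $\max\{Z,C\}$, which only changes $c$. Put $\rho=Z^{-C}$ and assume $\eta\le\rho^{10}$. Set
$$k=\Big\lceil\frac2\varepsilon\log\frac{4(2LN+1)}\delta\Big\rceil,\qquad n=(2LN+1)k,\qquad T=\lceil16pn/\delta^2\rceil .$$
These obey the stated bounds, and $n,T\lesssim1$.

*Checkpoint differences.* All $\bar x_t$ are regular except with probability $T\xi$. On this event, Lemma 9 and induction on $t$ give $\|\theta_t-\theta\|\lesssim\eta$. Let $H\in\mathbb R^{T\times p}$ have rows $r_t\nabla g(\bar x_t)^\top$. From the observed values $\tilde g_t$, form the vector $\chi(x)$ with entries $(\tilde g_{t-1}(x)-\tilde g_t(x))/\eta$. For regular $x$, the mean value theorem and Lemma 9 give
$$\|\chi(x)-H\nabla g(x)\|\lesssim\eta. \tag{18}$$
This remains true if each step of (2) has a rounding error of norm at most $\eta^2$.

*Spanning.* Call $x$ *spanned* if $\nabla g(x)$ is a combination of the $\nabla g(\bar x_t)$ with coefficients in $[-1,1]$. Among any $T+1$ vectors in $\mathbb R^p$, choose a basis of their span with maximum volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. By exchangeability, a fresh input is unspanned with probability at most $p/(T+1)$.

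Markov's inequality now shows that, except with probability $\delta/4$, the unspanned inputs have mass at most $\delta/(4n)\le\varepsilon/2$. For spanned $x$, we have $\nabla g(x)=H^\top a$ with $\|a\|\le\kappa\sqrt T$.

*Views.* The student draws a standard Gaussian matrix $\Gamma\in\mathbb R^{p\times T}$ and uses
$$\phi=(1,\tilde g_0(x),\Gamma\chi(x)).$$
For the analysis, let $U\in\mathbb R^{T\times p}$ have orthonormal columns whose span contains the range of $H$. Then $\Gamma U$ is a square standard Gaussian matrix. The distance from each of its columns to the span of the others is the absolute value of a standard Gaussian. Hence $\|(\Gamma U)^{-1}\|\lesssim1$ and $\|\Gamma\|\lesssim1$, except with probability $\delta/4$. Define
$$R_0=(H^\top H+\rho^{10}I)^{-1}H^\top U(\Gamma U)^{-1}.$$
Then $\|R_0\|\lesssim\rho^{-5}$. Since $U(\Gamma U)^{-1}\Gamma H=H$, every spanned input satisfies
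$$\|R_0\Gamma H\nabla g(x)-\nabla g(x)\|=\|\rho^{10}(H^\top H+\rho^{10}I)^{-1}H^\top a\|\le\tfrac12\rho^5\|a\| .$$
The error in (18) adds $\lesssim\rho^{-5}\eta\le\rho^5$. Thus $\phi$ is an $(R,\rho)$-view of every regular spanned input, with $R=\mathrm{diag}(I_2,R_0)$ and $y=g$. Rounding $\Gamma$ to $O(\log(1/\rho))$ bits preserves this.

To learn the NTK column, use $\chi(x)_t$ as the second coordinate of $\phi$. The target then has $w=r_t\nabla g(\bar x_t)$, of norm at most $Z^4$.

*Generalization.* Run Algorithm 1 on the student's inputs, and return the first state that survives $k$ consecutive rounds. All $n$ inputs are regular and spanned except with probability $n\xi+\delta/4$. In that case there are at most $2LN+1$ states, so one is returned.

By Theorem 3, an error above $1/Z$ on such an input forces an update, whatever the observation errors are. A state that errs on regular spanned inputs of total mass above $\varepsilon/2$ therefore survives with probability at most $e^{-k\varepsilon/2}$. The union bound over states contributes $\delta/4$. Adding the mass of irregular and unspanned inputs completes the proof. ∎

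**Proof of Corollary 5.** On regular inputs, $|g_t-g|\lesssim\eta$. Both class probabilities of every checkpoint are therefore at least $1/(2\kappa)$. The map from probability to logit is $O(\kappa\tau)$-Lipschitz on $[1/(4\kappa),1-1/(4\kappa)]$. It thus suffices to estimate each probability within a small constant times $\eta^2/(\kappa\tau)$. Hoeffding's inequality and a union bound give the stated number of labels. ∎

### B.4 Proof of Theorem 6

One-way functions yield a polynomial-time family $\mathsf f_k$, with $d$-bit keys and inputs, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999). Let $j(x)$ be the first $\log_2m$ bits of $x$. Draw a master key $k$, derive $d$-bit subkeys $k_j=\mathsf f_k(j)$, and let $F(x)$ be the first bit of $\mathsf f_{k_{j(x)}}(x)$. The function $F$ has a circuit whose size is a fixed polynomial in $d$, independent of $m$.

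For integer $s$,
$$\mathbf 1\{s\ge1\}=\tfrac12\big(\mathrm{ReLU}(4s-1)-\mathrm{ReLU}(4s-3)\big). \tag{19}$$
This implements each gate of a layered circuit by two units whose preactivations have absolute value at least one. The difference in (19) is locally constant. Jacobians across two or more such layers therefore vanish, and conditions 1 and 3 hold with polynomial $\kappa$.

A *constant channel* is one extra unit per layer. The first has bias one, each later one copies its predecessor, and the last enters the output with weight one. We subtract one from the output bias to compensate. This leaves the function unchanged and ensures $\|b_1\|\ge1$. All unspecified weights are zero, but remain trainable.

For a sufficiently large $P$, Lemma 9 shows that every gate on every input stays fixed during the $T$ steps.

**(a)** Use the circuit for $F$ with a constant channel. A standard hybrid argument replaces the subkeys by independent keys, and then replaces the $m$ keyed functions by random functions. A fresh input has been queried with negligible probability, so the advantage is negligible.

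**(b)** Use one *expert* for each $j$, computing the first bit of $\mathsf f_{k_j}(x)$. Write it as a layered monotone circuit in the literals of $x$ and $k_j$. In its first layer, take $s$ in (19) to be a literal minus the Hamming distance between $j(x)$ and $j$. Every unit of expert $j$ is then off unless $j(x)=j$. Add a constant channel, and sum the experts' outputs so that $g=2F-1$.

Call expert $j$ *touched* if $j(\bar x_t)=j$ for some $t$. By (1), no weight entering or leaving an untouched expert ever changes. The other updates depend only on the training inputs and the touched subkeys. If $j(x)$ is untouched, then $g_t(x)$ equals $2F(x)$ plus the contribution of the constant channel and the output bias. That contribution is independent of the untouched subkeys.

All checkpoint queries can therefore be answered in polynomial time from the training inputs, the touched subkeys and an oracle for $F$. Apply the hybrid from (a), replacing only the untouched functions. A fresh input belongs to a touched expert with probability at most $T/m$. Otherwise, up to a negligible term, its label is an independent fair bit. The advantage is at most $T/(2m)$ plus a negligible term.

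**(c)** Use the circuit for $F$, followed by $d$ gates that each copy the previous bit through (19). Omit the constant channel. At $\theta_0$, the Jacobian across any two consecutive copy layers is zero. By Lemma 9, its norm is at most $1/2$ at every checkpoint.

The backpropagated signal at the first copy gate is therefore $2^{-\Omega(d)}$. The Jacobians below that gate remain polynomially bounded. Hence all weights up to and including it move by $2^{-\Omega(d)}$ in total, and its two activations stay within $2^{-\Omega(d)}$ of $(3F(x),F(x))$.

A simulator with an oracle for $F$ trains the remaining layers on these exact pairs. The logistic derivative is Lipschitz. By Lemma 9, each step multiplies the discrepancy between the true and simulated weights by at most $1+\eta\,\mathrm{poly}(d)$. It then adds $2^{-\Omega(d)}$, including rounding. Since $\eta T\,\mathrm{poly}(d)\le1$, all simulated logits are within $2^{-\Omega(d)}$ of the true ones.

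Polynomially many true and simulated labels are therefore statistically indistinguishable. Part (a) completes the proof. ∎
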